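\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When a Bias Term Can Destroy Benign Overfitting:\\ A Sharp Quadratic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Kondo2025} carried benign overfitting of the maximum margin classifier over to classifiers with a bias term. The price is an extra requirement on the effective dimension, of order $n^2$ in the most favorable case, where $n$ is the sample size. We find the exact order of this price when the only assumption is that the $p$ features contain standard Gaussian noise. If $p\gg n^2$, a bias term changes the expected test error by $o(1)$, for every data distribution and every rotation-invariant learning rule. If $2n\le p\ll n^2$, there are centered, balanced two-class mixtures on which the maximum margin classifier has test error tending to $0$ without a bias term and to $1/2$ with one. On other mixtures the roles are reversed. When labels are flipped at a rate $\eta$ that vanishes arbitrarily slowly, both effects still occur for $p\ll\min\{n^{3/2}/\sqrt\eta,\ n^2/\log n\}$.
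\end{abstract}

\section{Introduction}
A model that fits every training label can still predict almost optimally. Such benign overfitting is well understood in linear regression \citep{Bartlett2020}. For classification, the standard object is the maximum margin classifier, which gradient descent on the logistic loss approaches in direction \citep{Soudry2018}. It overfits benignly on sub-Gaussian mixtures \citep{Chatterji2021,Cao2021,Wang2022} and on the heavy-tailed mixtures of \citet{Hashimoto2025}. These results concern hyperplanes through the origin.

\citet{Kondo2025} added an intercept to the last of these analyses by appending a constant feature. On top of the homogeneous conditions, the noise covariance must then satisfy
\begin{equation}\label{eq:kondo}
\Tr(\Sigma)\gtrsim T_{Inhom}=n^{3/2}(n/\delta)^{2/k+1/l},
\end{equation}
with a further factor $1/\eta$ under label noise. Here $\delta$ controls the failure probability, and $k\in(2,4]$ and $l\in[2,\infty]$ are moment indices. The exponent of $n$ is therefore at least $2$. That paper leaves open whether the requirement is an artifact of its proof, and what happens for other losses, models and distributions.

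Intercepts are known to matter in some settings. Unequal class sizes can make the unpenalized intercept of a support vector machine dominate its predictions \citep{Hall2005,Nakayama2017}, and \citet{Nakayama2026} studies this bias under spiked covariance. Least squares interpolation without an intercept can fail on asymmetric mixtures \citep{Bing2022}. Bias terms also affect overfitting in ReLU networks \citep{Kornowski2023}. These works do not determine the dimension beyond which a constant feature is harmless for all distributions. A natural guess is $p\gg n$, because class imbalance produces an intercept of order $n/p$, while the noise in a test score has order $\sqrt{n/p}$.

That guess is wrong by a factor of $n$. We prove three results.
\begin{enumerate}
\item If the features contain standard Gaussian noise and $p\gg n^2$, benign overfitting holds with a bias term exactly when it holds without one. Neither a mixture structure nor near-orthogonality is needed. The bound extends to anisotropic and heavy-tailed elliptical noise, to least squares, and to neural networks (Theorem~\ref{thm:upper}).
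\item The order $n^2$ cannot be lowered, even for the maximum margin classifier on a centered two-class mixture. Below it, a bias term can move the error from $0$ to $1/2$, or from $1/2$ to $0$ (Theorem~\ref{thm:noiseless}).
\item With a small rate $\eta$ of label noise, the same happens up to dimension $\min\{n^{3/2}/\sqrt\eta,\ n^2/\log n\}$ (Theorem~\ref{thm:noisy}).
\end{enumerate}

\section{Preliminaries and Problem Setup}

\subsection{Models (S) and (M)}
We observe $n$ independent copies $(x_i,y_{N,i})$ of $(x,y_N)$. In the smoothed \emph{Model (S)},
\[
x=x^0+g\Sigma^{1/2}\xi .
\]
The vector $x^0\in\R^p$, the scale $g>0$, the true label $y\in\{\pm1\}$ and the observed label $y_N\in\{\pm1\}$ have an arbitrary joint law, and $\xi\sim N(0,I_p)$ is independent of them. This is the viewpoint of smoothed analysis \citep{Spielman2004}. \emph{Unit smoothing} means $g=1$ and $\Sigma=I_p$. \emph{Noise rate $\eta$} means that $y_N=-y$ with probability $\eta$, independently of everything else.

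In \emph{Model (M)} of \citet{Hashimoto2025}, $x=y\mu+z$, where $\mu$ is deterministic, $y$ is uniform, and $z$ is independent of $y$. Their Model (EM), which \citet{Kondo2025} uses, takes $z=g\Sigma^{1/2}\xi$ with independent coordinates $\xi_j$. When these are Gaussian, it is the case $x^0=y\mu$ of Model (S).

\subsection{Homogeneous and Inhomogeneous Classifiers}
For $\tau\in\{0,1\}$, let $(\hat w,\hat b)$ minimize $\|w\|^2+b^2$ subject to
\[
y_{N,i}\big(\ip{w}{x_i}+\tau b\big)\ge1\qquad(i=1,\dots,n).
\]
For $\tau=0$ we have $\hat b=0$, and this is the homogeneous classifier. For $\tau=1$ it is the classifier of \citet{Kondo2025}. In all our results the $x_i$ are almost surely linearly independent, so both classifiers exist and interpolate. Given the sample, the test error is
\[
R_\tau=\PP_{(x,y)}\big(y(\ip{\hat w}{x}+\hat b)\le0\big).
\]
At noise rate $\eta$, the error against $y_N$ is $\eta+(1-2\eta)R_\tau$. We call overfitting \emph{benign} if $R_\tau\to0$ in probability, or equivalently if $\E R_\tau\to0$.

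A \emph{Gram rule} is a possibly randomized rule for labeling a test point that uses only the training labels and the Gram matrix of the $n+1$ feature vectors. These are the rotation-invariant rules \citep[cf.][]{Ng2004}. Examples are the maximum margin classifier, ridge regression and minimum norm least squares. Another is gradient descent on a network whose first layer is fully connected and initialized with i.i.d.\ centered Gaussian weights. Running a rule \emph{with a bias term} means replacing each $x$ by $(x,1)$.

\subsection{Notation}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and set
\[
F_n(\Sigma)=\Big(\sum_{j\ge n+8}\lambda_j^2\Big)^{1/2}.
\]
We write $a\ll b$ for $a/b\to0$ and $[a]_+$ for $\max\{a,0\}$. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$. The letters $c,C$ denote positive absolute constants.

\section{Main Results}

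\subsection{Arbitrary Distributions}

\begin{theorem}[Transfer]\label{thm:upper}
Assume Model (S) with $F_n(\Sigma)>0$. For every Gram rule, the expected test errors with and without a bias term differ by at most
\[
\frac{(n+1)\,\E[g^{-2}]}{2F_n(\Sigma)}.
\]
\end{theorem}

\begin{proof}[Proof Sketch for Theorem~\ref{thm:upper}]
A bias term adds the all-ones matrix to the Gram matrix. After we rescale and rotate the rows of the data matrix, this changes one diagonal entry, by $\sum_i g_i^{-2}$. Given all the other entries, that entry still fluctuates on the scale $F_n(\Sigma)$. The two Gram matrices are thus close in total variation. Appendix~\ref{sec:pf1} has the full proof.
\end{proof}

\subsection{Noiseless Case}
Under unit smoothing, the bound above vanishes when $p\gg n^2$. Our main result shows that this is the right order.

\begin{theorem}[Lower Bound, Noiseless]\label{thm:noiseless}
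Let $\eta=0$ and $2n\le p\ll n^2$. There are instances of Model (M) with unit smoothing and $\E z=0$ for which
\[
R_0\to0\quad\text{and}\quad R_1\to\tfrac12\qquad\text{in probability.}
\]
There are also such instances with $R_0\to\frac12$ and $R_1\to0$.
\end{theorem}

\begin{proof}[Proof Sketch for Theorem~\ref{thm:noiseless}]
The distribution has two main parts. The \emph{probe} consists of three clusters that together receive slightly more than $\sqrt p$ sample points. On these points alone, the classifier correlates negatively with $\mu$ if there is no bias term, and positively if there is one.

The \emph{bulk} carries almost all the mass. It lies around $\pm\mu$, with very large variance in just under $n/2$ further directions, and its constraints force $\ip{\hat w}{\mu}\ge1-o(1)$. If the probe pushes $\ip{\hat w}{\mu}$ down, the solution stays at the tip of the feasible region, where test margins are close to $1$. If the probe pushes it up, the solution moves far from the tip. There, a margin below $1$ almost always means an error. Since there are about $n/2$ support vectors or more, a leave-one-out argument gives error $1/2$. Appendices~\ref{sec:analysis} and~\ref{sec:pf23} have the full proof.
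\end{proof}

\subsection{Noisy Case}

\begin{theorem}[Lower Bound, Noisy]\label{thm:noisy}
Let $\eta=\eta_n\to0$ and $p\ge2n$, and suppose that
\[
p\sqrt\eta\ll n^{3/2}\qquad\text{and}\qquad p\log n\ll n^2 .
\]
There are instances of Model (S) with unit smoothing, balanced classes and noise rate $\eta$ for which $R_0\to0$ and $R_1\to\frac12$ in probability. There are also such instances with $R_0\to\frac12$ and $R_1\to0$.
\end{theorem}

\begin{proof}[Proof Sketch for Theorem~\ref{thm:noisy}]
The high-variance directions absorb the flipped bulk points, and the tip moves only slightly. Flipped labels also perturb a probe of $s$ points, by about $\sqrt{\eta/s}$. The bias term shifts the probe by about $s/p$. The shift dominates when $p\sqrt\eta\ll s^{3/2}$, and we can afford any $s\ll n$. Appendices~\ref{sec:analysis} and~\ref{sec:pf23} have the full proof.
\end{proof}

\subsection{The Threshold under Isotropic Smoothing}

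\begin{corollary}\label{cor:threshold}
Assume unit smoothing and $p\ge2n$.
\begin{enumerate}
\item Let $D(n,p)$ be the supremum of $|\E R_1-\E R_0|$ over Model (S). Then $D(n,p)\to0$ if $p\gg n^2$, and $\liminf D(n,p)\ge\frac12$ if $p\ll n^2$.
\item For each $\varepsilon>0$ there are $\eta_0>0$ and $n_0$ with the following property. Whenever $\eta\le\eta_0$, $n\ge n_0$ and $p\le n^{3/2}$, some instance with noise rate $\eta$ has $\E R_0\le\varepsilon$ and $\E R_1\ge\frac12-\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 combines Theorems~\ref{thm:upper} and~\ref{thm:noiseless}, since $F_n(I_p)=\sqrt{p-n-7}$. If part 2 were false, it would fail along a sequence with $n\to\infty$, $\eta\to0$ and $p\le n^{3/2}$. Such a sequence satisfies the hypotheses of Theorem~\ref{thm:noisy}, a contradiction.
\end{proof}

\section{Discussion}

\subsection{Comparison of Assumptions and Interpretation}
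Table~\ref{tab:comparison} places our results beside those of \citet{Kondo2025}.

\begin{table}[h!]
\centering
\caption{Dimension and the bias term, for $\Sigma=I_p$, $p\ge2n$ and fixed $\delta$. The first two rows also require the homogeneous conditions of \citet{Hashimoto2025}.}
\label{tab:comparison}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Result & Data & Dimension & Effect of the bias term\\
\midrule
Kondo, Thm.~1 & (EM), $\eta=0$ & $p\gtrsim n^{3/2+2/k+1/l}$ & error bound is preserved\\
Kondo, Thm.~3 & (EM), $\eta>0$ & $p\gtrsim n^{3/2+2/k+1/l}/\eta$ & error bound is preserved\\
Theorem~\ref{thm:upper} & all of (S), $\E g^{-2}=O(1)$ & $p\gg n^2$ & expected error moves by $o(1)$\\
Theorem~\ref{thm:noiseless} & example in (M), $\eta=0$ & $p\ll n^2$ & error moves from $0$ to $1/2$\\
Theorem~\ref{thm:noisy} & example in (S), $\eta\to0$ & $p\ll\min\{n^{3/2}/\sqrt\eta,\,n^2/\log n\}$ & error moves from $0$ to $1/2$\\
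\bottomrule
\end{tabular}
\end{table}

\paragraph{Why the threshold is quadratic.}
The bias term raises the quadratic form of the Gram matrix by about $n$ in one fixed unit direction. The relevant comparison is with the fluctuation $\sqrt p$ of that form, and not with its size $p$. Theorem~\ref{thm:noiseless} shows that margin maximization can detect the shift as soon as it exceeds this fluctuation.

\paragraph{Where the damage occurs.}
In our examples the fitted intercept tends to zero, and deleting it after training leaves the error at $1/2$ (Appendix~\ref{sec:pf23}). The harm comes from what the constant feature does to $\hat w$ during training.

\subsection{Implications}
Condition \eqref{eq:kondo} is the cost of passing from a homogeneous guarantee to an inhomogeneous one. Under isotropic smoothing, its smallest exponent, $2$, is exactly the one at which this passage becomes valid for every distribution. Above that order, no separate analysis of the intercept is needed. For instance, \citet{Chatterji2021} assume $p\gtrsim n^2\log n$. For standard Gaussian noise, their conditions for benign overfitting therefore remain sufficient with a bias term, whereas Corollary~1 of \citet{Kondo2025} asks for at least $p\gtrsim n^3$. Below that order, any such passage must use further structure of the data.

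\subsection{Limitations and Future Work}
Our examples lie outside Model (EM), and their noise vectors are far from orthogonal. They do not show that \eqref{eq:kondo} is necessary when the homogeneous conditions of \citet{Hashimoto2025} hold. They also involve a large scale parameter that we do not quantify. Theorem~\ref{thm:upper} does not contain the theorems of \citet{Kondo2025}, since it needs a Gaussian component and involves $F_n(\Sigma)$ in place of the trace.

The noisy case is not settled. For a small fixed $\eta$, our bounds leave a gap between $n^{3/2}$ and $n^2$, and we prove only that $R_0$ is small, not that it vanishes. We also do not know whether the noisy example can be placed in Model (M).

\section{Conclusion}
For features that contain standard Gaussian noise, $n^2$ is the dimension at which a bias term stops mattering in the worst case. Above it, no rotation-invariant rule is asymptotically affected. Below it, one constant feature can decide whether the maximum margin classifier is consistent or no better than chance.

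\appendix
\section{Appendix}
Appendix~\ref{sec:analysis} builds and analyzes the examples. Appendix~\ref{sec:proofs} proves the three theorems. Appendix~\ref{sec:aux} supplies two Gaussian lemmas.

\subsection{Analysis of the Examples}\label{sec:analysis}

\subsubsection{Construction}
The parameters are as follows. In both cases,
\[
K=\min\{\log n,\sqrt{n/s_0}\},\qquad \nu=\max\{\eta^{1/3},1/K\},\qquad d=\lfloor(\tfrac12-\sqrt\nu)n\rfloor,
\]
\[
q=p-d-2,\qquad s_A=Ks_0,\qquad s_+=s_-=s,\qquad \kappa=s_A/q,
\]
where
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
 & $s_0$ & $s$ & $\rho$\\
\midrule
Noiseless (Theorem~\ref{thm:noiseless}) & $\sqrt p$ & $s_0$ & $\sqrt\kappa/K$\\
Noisy (Theorem~\ref{thm:noisy}) & $\max\{\sqrt{p\log n},(\eta p^2)^{1/3}\}$ & $Ks_0$ & $\sqrt{K\kappa\log n}$\\
\bottomrule
\end{tabular}
\end{center}
The hypotheses give $s_0\ll n$. Hence $K\to\infty$ and $\nu\to0$. For large $n$,
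\begin{equation}\label{eq:params}
q\ge\max\{p/2,\,n+1\},\qquad s_A\le\nu n,\qquad \kappa\le p^{-1/4},\qquad \nu\ge1/\log n .
\end{equation}
In particular, $\rho\to0$ and $\sqrt{\kappa\log n}=o(\nu)$.

Split $\R^p=\R^2\oplus\R^d\oplus\R^q$, and denote the blocks by superscripts. Combining structured coordinates with many pure noise coordinates follows \citet{Shamir2022}. Fix a sign $\omega\in\{\pm1\}$ and a large number $\Lambda$, to be chosen last. With $L=\Lambda^3$, put
\[
c_+=Le_1,\qquad c_-=Le_2,\qquad c_A=-\rho(c_++c_-),\qquad \mu=\omega\Lambda\big(c_--(1+\kappa)c_+\big).
\]
Let $y^A=y^+=1$ and $y^-=-1$. We set $x=x^0+\xi$ and draw $(x^0,y)$ from the following table, where $t\in\{A,+,-\}$ and $\gamma$ is standard Gaussian in the second block.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Kind of point & Probability & $y$ & $yx^0$\\
\midrule
probe of type $t$ & $s_t/n$ & $y^t$ & $c_t$\\
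mirror of type $t$ (noiseless case only) & $s_t/n$ & $-y^t$ & $2\mu-c_t$\\
bulk & the remaining $1-O(\nu)$ & random & $\mu+L\gamma$\\
\bottomrule
\end{tabular}
\end{center}
The bulk label is independent of $\gamma$, and its law is chosen so that $\PP(y=1)=1/2$.

Probe and mirror points of type $t$ have opposite labels and the same value $y^t(c_t-\mu)$ of $x^0-y\mu$. On the bulk, $x^0-y\mu=yL\gamma$ is independent of $y$. So the noiseless example belongs to Model (M). We center it in Appendix~\ref{sec:pf23}.

Everything in Appendix~\ref{sec:analysis} holds for a sample of size $n$ or $n+1$ from this distribution.

\paragraph{Reduced margins.}
Put $f_i=y_iy_{N,i}$, and call point $i$ \emph{clean} if $f_i=1$. Let $\zeta_i=y_{N,i}\xi_i^{(3)}$ and $\tilde\zeta_i=(\zeta_i,\tau y_{N,i})$. For bulk points, rename $f_i\gamma_i$ as $\gamma_i$. Given the kinds, types and labels, the $\zeta_i$ and $\gamma_i$ are independent standard Gaussian vectors. We parametrize a classifier $(w,b)$ by
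\[
\theta=(\theta_+,\theta_-)=Lw^{(1)},\qquad V=Lw^{(2)},\qquad W=(w^{(3)},b),
\]
and write
\[
\theta_A=-\rho(\theta_++\theta_-),\qquad \psi(\theta)=\omega\big(\theta_--(1+\kappa)\theta_+\big),\qquad m=\ip w\mu=\Lambda\psi(\theta).
\]
If we omit the contribution of $\xi_i^{(1)}$ and $\xi_i^{(2)}$, the margin of point $i$ becomes the \emph{reduced margin}
\[
S_i(\theta,V,W)=\ip{W}{\tilde\zeta_i}+
\begin{cases}
f_i\theta_t&\text{for a probe point of type }t,\\
2m-\theta_t&\text{for a mirror point of type }t,\\
f_im+\ip V{\gamma_i}&\text{for a bulk point.}
\end{cases}
\]
We use two programs in $(\theta,W)$ that involve only the probe points:
\begin{align*}
(P):&\quad\text{minimize }\|W\|\text{ subject to }S_i\ge1\text{ for all probe points};\\
(P^\circ):&\quad\text{the same, with the added constraint }\psi(\theta)\ge0.
\end{align*}
Neither depends on $\Lambda$. Both are feasible with $\theta=0$, because the $\zeta_i$ are linearly independent. In each program the feasible values of $W$ form a polyhedron, so the optimal $W$ exists and is unique. We call it $W^*$ and $W^\circ$, respectively.

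Let $N_t=s_t+O_P(\sqrt{s_t})$ be the number of probe points of type $t$, and let $G$ be the Gram matrix of the $\zeta_i$ over all probe points. The singular values of an $N\times q$ standard Gaussian matrix with $N\le q$ lie within $\sqrt N+a$ of $\sqrt q$ with probability at least $1-2e^{-a^2/2}$ \citep[Theorem~II.13]{Davidson2001}. Hence w.h.p.
\begin{equation}\label{eq:gram}
\|G-qI\|\le C\sqrt{s_Aq}=o(q).
\end{equation}

\subsubsection{The Probe without Label Noise}

\begin{lemma}\label{lem:probe0}
In the noiseless case, w.h.p.\ $(P)$ has a unique solution $(\theta^*,W^*)$, and
\begin{equation}\label{eq:sign}
\psi(\theta^*)=\omega\kappa\,\big(2\tau-1+o_P(1)\big).
\end{equation}
Moreover, w.h.p., if $\psi(\theta^*)<0$, then every solution of $(P^\circ)$ has $\theta_t<1+\nu$ for all $t\in\{A,+,-\}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Solving $(P)$.}
We use the convex hull form of duality \citep{Bennett2000}. Let $\mathcal C_t$ be the convex hull of the $\zeta_i$ over the probe points of type $t$. Let
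\[
u=u_A+\rho u_++\rho u_-=\sum_i\beta_i\zeta_i,\qquad u_t\in\mathcal C_t,
\]
be the point of least norm in $\mathcal C_A+\rho\,\mathcal C_++\rho\,\mathcal C_-$. The weights $\beta_i\ge0$ sum to $1,\rho,\rho$ on the three types. Put $h_t=\min_{v\in\mathcal C_t}\ip uv$. By optimality, $\ip u{\zeta_i}=h_t$ whenever $i$ has type $t$ and $\beta_i>0$. Thus $h_A+\rho h_++\rho h_-=\|u\|^2$.

Summing the constraints with weights $\beta_i$ eliminates $\theta$ and gives $\ip W{(u,\tau)}\ge1+2\rho$. The shortest such $W$ is
\[
\lambda\,(u,\tau),\qquad \lambda=\frac{1+2\rho}{\|u\|^2+\tau}.
\]
For this $W$ the constraints read $\theta_t\ge1-\lambda(h_t+\tau y^t)$. With weights $1,\rho,\rho$, both sides sum to zero. So exactly one $\theta$ is feasible, and $(P)$ has the unique solution
\begin{equation}\label{eq:theta}
W^*=\lambda(u,\tau),\qquad \theta^*_\pm=1-\lambda(h_\pm\pm\tau).
\end{equation}

\textbf{Step 2: Decoupling.}
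Put $\sigma=\kappa^{-1/2}$, so that $q\rho=s\sigma$. Let $u_0=\sum_i\beta^0_i\zeta_i$ be the point of least norm in $\mathcal C_A$. The minimum of $\|\beta\|^2$ over admissible weights is $1/N_A+\rho^2/N_++\rho^2/N_-$, and $\rho^2K\to0$. By \eqref{eq:gram}, both $\|u\|^2$ and $\|u_0\|^2$ therefore equal $(1+o_P(1))\sigma^2$. In particular, $\lambda=(1+o_P(1))\kappa$.

Let $B$ index the probe points of types $+$ and $-$, and let $\Delta=G-qI$. Adding the optimality conditions $\ip u{u_0-u_A}\ge0$ and $\ip{u_0}{u_A-u_0}\ge0$ gives
\[
\tfrac q2\|\beta_A-\beta^0\|^2\le\|u_A-u_0\|^2\le\beta_B^\top\Delta_{BA}(\beta^0-\beta_A).
\]
Hence $\|\beta_A-\beta^0\|\le2\|\Delta\|\|\beta_B\|/q$. For $i\in B$, write
\[
\ip u{\zeta_i}=T_i+q\beta_i+\varrho_i,\qquad T_i=\ip{u_0}{\zeta_i},\qquad \varrho=\Delta_{BA}(\beta_A-\beta^0)+\Delta_{BB}\beta_B .
\]
The singular value bound applied to $B$ gives $\|\Delta_{BB}\|\le C\sqrt{sq}$ w.h.p. Since $K^2s\le q$,
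\begin{equation}\label{eq:rem}
\|\varrho\|\le C(Ks+\sqrt{sq})\|\beta_B\|\le 2C\sqrt{sq}\,\|\beta_B\|.
\end{equation}

\textbf{Step 3: Concentration of $h_\pm$.}
On type $\pm$, the optimality conditions say that
\[
q\beta_i=[h_\pm-T_i-\varrho_i]_+,\qquad\sum_iq\beta_i=s\sigma .
\]
So on each of the two types, $q\beta$ is the Euclidean projection of $-(T+\varrho)$ onto the simplex of mass $s\sigma$. Projections are nonexpansive, and the projection of $0$ has norm $s\sigma/\sqrt{N_\pm}$. Hence, w.h.p.,
\[
q\|\beta_B\|\le C\sigma\sqrt s+\|T\|+\|\varrho\|.
\]
Given $u_0$, the $T_i$ are i.i.d.\ $N(0,\|u_0\|^2)$, so $\|T\|=O_P(\sigma\sqrt s)$. By \eqref{eq:rem} and $s\ll q$, the last term can be absorbed on the left. We obtain $q\|\beta_B\|=O_P(\sigma\sqrt s)$. Since $s=\sqrt p$, it follows that $\|\varrho\|=O_P(\sigma s/\sqrt q)=O_P(\sigma)$.

Let $\phi_\pm(h)$ be the average of $[h-T_i]_+$ over type $\pm$. We have shown that
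\[
\phi_\pm(h_\pm)=\frac{s\sigma}{N_\pm}+O\Big(\frac{\|\varrho\|}{\sqrt{N_\pm}}\Big)=\sigma+O_P(\sigma/\sqrt s).
\]
Let $h^*$ solve $\E\big([h^*-T_i]_+\mid u_0\big)=\sigma$. At $h=0$ this expectation is $\|u_0\|/\sqrt{2\pi}$, so $0<h^*\le\sigma$ w.h.p. Chebyshev's inequality gives $\phi_\pm(h^*)=\sigma+O_P(\sigma/\sqrt s)$. It also gives $\phi_\pm(0)\le\sigma/2$ w.h.p., which forces $h_\pm>0$. On $[0,\infty)$, the slope of $\phi_\pm$ is at least the fraction of negative $T_i$, which exceeds $1/3$ w.h.p. Therefore
\[
h_\pm=h^*+O_P(\sigma/\sqrt s)=h^*+O_P(K^{-1/2}).
\]
Now \eqref{eq:theta} gives $\theta^*_+=1+o_P(1)$ and $\theta^*_--\theta^*_+=\lambda(2\tau+h_+-h_-)=\kappa(2\tau+o_P(1))$. This proves \eqref{eq:sign}.

\textbf{Step 4: The constrained program.}
Suppose that $\psi(\theta^*)<0$, and let $(\theta,W^\circ)$ solve $(P^\circ)$. Then $\psi(\theta)=0$, since otherwise this pair would solve $(P)$ by convexity. Consider
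\[
\theta'=(1+\tfrac\nu2)(1,1+\kappa),\qquad W'=(1-\theta'_A)\frac{(u_0,\tau)}{\|(u_0,\tau)\|^2}.
\]
This pair has $\psi(\theta')=0$ and meets the constraints of type $A$. It meets the others w.h.p., because $\max_{i\in B}|\ip{W'}{\tilde\zeta_i}|=O_P(\sqrt{\kappa\log n})=o_P(\nu)$. Thus $\|W^\circ\|\le\|W'\|$. Averaging the constraints of type $A$ with weights $\beta^0$ gives
\[
1-\theta_A\le\|W^\circ\|\,\|(u_0,\tau)\|\le1-\theta'_A .
\]
Both $\theta$ and $\theta'$ are multiples of $(1,1+\kappa)$, so $\theta_\pm\le\theta'_\pm<1+\nu$. Finally, averaging the constraints of type $\pm$ uniformly and using \eqref{eq:gram} gives $\theta_\pm\ge-C\|W'\|\sqrt{q/s}=-O_P(\sqrt K)$. Hence $\theta_A\le O_P(\rho\sqrt K)=o_P(1)$.
\end{proof}

\subsubsection{The Probe with Label Noise}

\begin{lemma}\label{lem:probe1}
In the noisy case, w.h.p.\ $(P)$ has a unique solution, and \eqref{eq:sign} holds.
\end{lemma}

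\begin{proof}
We solve the program with equality constraints and then check that all multipliers are positive, as in work on support vector proliferation \citep{Hsu2021}.

\textbf{Step 1: The equality program.}
The constraints are $\ip{w^{(3)}}{\zeta_i}\ge r_i$, where $r_i=1-f_i(\theta_t+\tau y^tb)$ on type $t$. With equalities, the program reduces to minimizing $r^\top G^{-1}r+b^2$ over $(\theta,b)$. Let $(\theta,b)$ be the minimizer. Put $\alpha=G^{-1}r$, and let $M_t$ be the sum of $f_i\alpha_i$ over type $t$. Stationarity gives
\begin{equation}\label{eq:stat}
M_+=M_-=\rho M_A,\qquad b=\tau(M_A+M_+-M_-)=\tau M_A .
\end{equation}
In particular, $\tau b=b$. Comparing with $(\theta,b)=0$ and using \eqref{eq:gram}, we find $\|r\|=O_P(\sqrt s)$ and $b=O_P(\sqrt\kappa)$. Consequently $\theta=O_P(1)$ and $\theta_A=o_P(1)$.

\textbf{Step 2: Its solution.}
Condition on the types and labels. Apply Lemma~\ref{lem:wishart} to the span of the all-ones vector and the three restrictions of $f$ to the types. This space contains $r$. Let $\bar f_t$ be the average of $f_i$ over type $t$. The average of $f_ir_i$ over that type is $a_t=\bar f_t-\theta_t-y^tb$. With $q'=(1+o_P(1))q$, the lemma gives
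\begin{equation}\label{eq:approx}
q'M_t=N_ta_t+O_P(s/\sqrt q),\qquad \|q'\alpha-r\|_\infty=O_P(\sqrt{\kappa\log n})=o_P(\rho).
\end{equation}
We have $\bar f_t=1-2\eta+O_P(\sqrt{\eta/s})$, so $a_A=1+o_P(1)$ and $q'M_A=(1+o_P(1))s$. By \eqref{eq:stat},
\[
b=(\tau+o_P(1))\kappa,\qquad a_\pm=\frac{\rho\,q'M_A}{N_\pm}+O_P(q^{-1/2})=(1+o_P(1))\rho .
\]
Hence $\theta_+=1+o_P(1)$, and
\[
\theta_--\theta_+=2b+(a_+-a_-)+(\bar f_--\bar f_+)=2b+O_P\Big(\frac{\rho}{\sqrt s}+\frac1{\sqrt q}+\sqrt{\frac\eta s}\Big).
\]
Dividing the three error terms by $\kappa=s/q$ gives $\sqrt{Kq\log n}/s$, $\sqrt q/s$ and $q\sqrt\eta/s^{3/2}$. Each is at most $K^{-1/2}$, by the choice of $s$. So $\theta$ satisfies \eqref{eq:sign}.

\textbf{Step 3: Positivity.}
On type $t$ we have $r_i=1-f_i(\bar f_t-a_t)$. This is $1+o_P(1)$ on type $A$. On the other two types it is $2+o_P(1)$ for flipped points, and at least $a_\pm$ for clean points. By \eqref{eq:approx}, all $\alpha_i$ are positive w.h.p. Our solution then satisfies the Karush--Kuhn--Tucker conditions of $(P)$. By complementary slackness, every solution of $(P)$ makes all constraints tight. So $W^*$ determines $\theta$, which proves uniqueness.
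\end{proof}

\subsubsection{Events for the Bulk}
Let $I$ and $J$ index the clean and the flipped bulk points. Define
\begin{align*}
E_1&=\Big\{\min_{i\in I}\ip V{\gamma_i}\le-\tfrac14\sqrt\nu\,\|V\|\text{ for all }V\in\R^d\Big\},\\
E_2&=\big\{\text{some }V_0\in\R^d\text{ has }f_i+\ip{V_0}{\gamma_i}\ge1-\nu\text{ for all }i\in I\cup J\big\},\\
E_3&=\big\{\|W^\circ\|<\nu,\text{ and }|\ip{W^\circ}{\tilde\zeta_i}|<\nu\text{ for all bulk and mirror points}\big\}.
\end{align*}
Event $E_1$ quantifies the fact that $d$ lies just below the separability threshold $n/2$ of \citet{Cover1965}.

\begin{lemma}\label{lem:events}
The events $E_1$, $E_2$ and $E_3$ hold w.h.p.
\end{lemma}

\begin{proof}
Markov's inequality gives $|I|\ge(1-\sqrt\nu)n$ w.h.p. It also gives $|J|=o_P(\nu^2n)$, since $\eta\le\nu^3$.

\textbf{Event $E_1$.}
Let $\Gamma$ have rows $-\gamma_i$, $i\in I$, and let $\mathcal T$ be the set of nonnegative unit vectors in $\R^I$. For a standard Gaussian vector $Z\in\R^I$, the min--max inequality of \citet{Gordon1985} states that
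\[
\E\min_{\|V\|=1}\max_{a\in\mathcal T}\ip a{\Gamma V}\ge\E\max_{a\in\mathcal T}\ip aZ-\sqrt d .
\]
The maximum on the right is at least $\|[Z]_+\|-|Z_1|$. A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, so $\E\|[Z]_+\|\ge\sqrt{|I|/2}-1$. The right side is therefore at least
\[
\sqrt{|I|/2}-\sqrt d-2\ge\sqrt{\nu n/8}-2 .
\]
The min--max is also $1$-Lipschitz in $\Gamma$, so it exceeds $\sqrt{\nu n}/3$ w.h.p. Since $\|a\|_1\le\sqrt{n+1}$ on $\mathcal T$, the event $E_1$ follows.

\textbf{Event $E_2$.}
It suffices to solve $\ip V{\gamma_i}\ge-\nu$ on $I$ and $\ip V{\gamma_i}\ge2$ on $J$. If this is impossible, Farkas' lemma gives $a\ge0$ with $\sum_ia_i\gamma_i=0$ and $2\|a_J\|_1>\nu\|a_I\|_1$. Then
\[
\|a\|_1\le\frac3\nu\|a_J\|_1\le\frac{3\sqrt{|J|}}{\nu}\|a\|=o_P(\sqrt n)\|a\|.
\]
Kashin's theorem states that, with probability tending to one as $M\to\infty$, a uniformly random subspace of $\R^M$ of dimension at most $2M/3$ satisfies $\|a\|_1\ge c\sqrt M\|a\|$ throughout \citep{Kashin1977,Szarek1978}. The space $\{a:\sum_ia_i\gamma_i=0\}$ is such a subspace, with $M=|I|+|J|$ and dimension $M-d$. So w.h.p.\ no such $a$ exists.

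\textbf{Event $E_3$.}
Taking $\theta=0$ and $b=0$ gives $\|W^\circ\|^2\le\mathbf 1^\top G^{-1}\mathbf 1\le C\kappa$ w.h.p. Given the kinds, types and labels, $W^\circ$ is independent of the $\zeta_i$ outside the probe. The inner products in $E_3$ are therefore $O_P(\sqrt{\kappa\log n})=o_P(\nu)$, uniformly in $i$.
\end{proof}

\subsubsection{From the Probe to the Classifier}
Write $\hat\theta,\hat V,\hat W,\hat m$ for the parameters of the maximum margin classifier. It has a unique expansion
\[
(\hat w,\hat b)=\sum_i\alpha_iy_{N,i}(x_i,\tau),\qquad\alpha_i\ge0,\qquad\sum_i\alpha_i=\|(\hat w,\hat b)\|^2 .
\]
Call the points with $\alpha_i>0$ \emph{support vectors}.

Let $\Omega$ be the event on which all of the following hold:
\begin{itemize}
\item $E_1$, $E_2$ and $E_3$ occur, and each probe type has a clean point.
\item $(P)$ has a unique solution. In the noiseless case, the last assertion of Lemma~\ref{lem:probe0} holds.
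\item The $\zeta_i$ are linearly independent, and so are any $d$ of the vectors $\gamma_i$ and $\xi_i^{(2)}$.
\end{itemize}
This event does not depend on $\Lambda$. It holds w.h.p.\ by Lemmas~\ref{lem:probe0}--\ref{lem:events}.

\begin{lemma}\label{lem:amplify}
Fix a large $n$ and an outcome in $\Omega$. For all sufficiently large $\Lambda$, we have $\|(\hat w,\hat b)\|\le\nu$, there are more than $d$ support vectors, and the following hold.
\begin{enumerate}
\item[(a)] If $\psi(\theta^*)>0$, then $\hat m\ge n$.
\item[(b)] If $\psi(\theta^*)<0$, then $|\hat m-1|\le4\nu$ and $\|\hat V\|\le20\sqrt\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, limits and $O(\cdot)$ refer to $\Lambda\to\infty$. The implied constants may depend on $n$ and on the outcome.

\textbf{Step 1: A priori bounds.}
The $\zeta_i$ are linearly independent, so some classifier supported on the third block is feasible for every $\Lambda$. Thus $\|(\hat w,\hat b)\|=O(1)$, and $\xi_i$ and $\hat b$ contribute $O(1)$ to each margin. The clean probe points give $\hat\theta_t\ge-O(1)$ for all three types. Hence $\hat\theta=O(1)$ and $\hat m=O(\Lambda)$. The clean bulk points and $E_1$ give $\hat m-\frac14\sqrt\nu\|\hat V\|\ge-O(1)$. Therefore
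\[
\hat V=O(\Lambda),\qquad\psi(\hat\theta)\ge-O(1/\Lambda).
\]
Whenever $(\theta,V)=O(\Lambda)$, the true and reduced margins differ by $O(\Lambda/L)=O(\Lambda^{-2})$, and so do $\|(w,b)\|$ and $\|W\|$. This has two consequences. First, $S_i(\hat\theta,\hat V,\hat W)\ge1-O(\Lambda^{-2})$ for all $i$. Second, suppose that $(\theta,V)=O(\Lambda)$, $W=O(1)$ and $0\le\epsilon\to0$. Rescaling this classifier to make it feasible shows that
\begin{equation}\label{eq:compare}
\min_iS_i(\theta,V,W)\ge1-\epsilon\quad\Longrightarrow\quad\|\hat W\|\le\|W\|+O(\epsilon+\Lambda^{-2}).
\end{equation}

\textbf{Step 2: Convergence to $(P^\circ)$.}
By Step 1, every limit point of $(\hat\theta,\hat W)$ is feasible for $(P^\circ)$. Take a solution $(\theta^\circ,W^\circ)$ of $(P^\circ)$. Choose $\theta=\theta^\circ+O(\Lambda^{-1/2})$ with $\psi(\theta)\ge\Lambda^{-1/2}$, so that $m\ge\Lambda^{1/2}$. At $(\theta,mV_0,W^\circ)$, the reduced probe margins are at least $1-O(\Lambda^{-1/2})$. All other reduced margins tend to infinity, using $E_2$ for the bulk. By \eqref{eq:compare}, $\limsup\|\hat W\|\le\|W^\circ\|$.

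So every limit point solves $(P^\circ)$, and $\hat W\to W^\circ$. Now $E_3$ gives $\|(\hat w,\hat b)\|\le\nu$ for large $\Lambda$. If $\psi(\theta^*)>0$, then $(\theta^*,W^*)$ is the only solution of $(P^\circ)$. In that case $\hat m=\Lambda\psi(\hat\theta)\to\infty$, which proves (a).

\textbf{Step 3: The tip.}
Suppose that $\psi(\theta^*)<0$. Uniqueness in $(P)$ gives $\|W^*\|<\|W^\circ\|$. Assume that $\hat m>1+4\nu$ along some sequence $\Lambda\to\infty$, and consider $(\hat\theta,\hat mV_0,\hat W)$.

Its reduced probe margins are at least $1-O(\Lambda^{-2})$. By $E_2$ and $E_3$, its reduced bulk margins are eventually at least
\[
(1+4\nu)(1-\nu)-\nu\ge1+\nu .
\]
If there are mirror points, then $\hat\theta_t<1+\nu$ eventually, by Step 2 and Lemma~\ref{lem:probe0}. Their reduced margins are then at least $2(1+4\nu)-(1+\nu)-\nu\ge1+\nu$.

At $(\theta^*,0,W^*)$, the reduced probe margins are at least $1$, and the others are at least $-O(\Lambda)$. Form the convex combination of the two triples that gives weight $\Lambda^{-3/2}$ to the second. Since $S_i$ is linear, all its reduced margins are at least $1-O(\Lambda^{-2})$. By \eqref{eq:compare},
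\[
\|\hat W\|\le(1-\Lambda^{-3/2})\|\hat W\|+\Lambda^{-3/2}\|W^*\|+O(\Lambda^{-2}).
\]
Thus $\|\hat W\|\le\|W^*\|+O(\Lambda^{-1/2})$, contradicting $\hat W\to W^\circ$.

Hence $\hat m\le1+4\nu$ for large $\Lambda$. The clean bulk constraints, $E_1$ and the strict inequalities in $E_3$ give $\hat m-\frac14\sqrt\nu\|\hat V\|\ge1-\nu$ for large $\Lambda$. These two bounds prove (b).

\textbf{Step 4: Support vectors.}
We have $W^\circ\ne0$, because $\theta_+,\theta_-,\theta_A$ cannot all be positive. So $\sum_i\alpha_i\to\|W^\circ\|^2>0$. The vectors $y_{N,i}x_i^{(2)}$ have norms bounded away from zero. Their directions converge to those of $\gamma_i$ on the bulk and of $y_{N,i}\xi_i^{(2)}$ elsewhere, and any $d$ of these limits are linearly independent. If at most $d$ of the $\alpha_i$ were positive along a sequence $\Lambda\to\infty$, then $\hat w^{(2)}=\sum_i\alpha_iy_{N,i}x_i^{(2)}$ would stay away from zero. But $\hat w^{(2)}=\hat V/L\to0$.
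\end{proof}

\subsection{Proofs of Main Theorems}\label{sec:proofs}

\subsubsection{Proof of Theorem~\ref{thm:upper} (Transfer)}\label{sec:pf1}
\begin{proof}
Let the rows of $X$ be the $n$ training points and the test point. Condition on $(x_i^0,g_i,y_i,y_{N,i})$ for all $i\le n+1$, and put $a=\sum_ig_i^{-2}$. It suffices to show that
\[
d_{TV}\big(XX^\top,\ XX^\top+\mathbf 1\mathbf 1^\top\big)\le\frac a{2F_n(\Sigma)},
\]
since a Gram rule sees the features only through this matrix, and $\E a=(n+1)\E[g^{-2}]$.

Let $D=\diag(g_i)$, and choose an orthogonal matrix $Q$ with $QD^{-1}\mathbf 1=\sqrt a\,e_1$. The rows $Y_i$ of $Y=QD^{-1}X$ are independent Gaussian vectors with covariance $\Sigma$ and some means. The bijection $H\mapsto QD^{-1}HD^{-1}Q^\top$ sends the two Gram matrices to $YY^\top$ and $YY^\top+ae_1e_1^\top$.

Condition further on $Y_i$ and $\ip{Y_1}{Y_i}$ for $2\le i\le n+1$. This fixes every entry except the top left one, which is $\|Y_1\|^2$ or $\|Y_1\|^2+a$. The conditional law of $Y_1$ is Gaussian, with a covariance $\Sigma'$ such that $\Sigma-\Sigma'$ has rank at most $n$. Weyl's inequality gives $\lambda_j(\Sigma')\ge\lambda_{j+n}(\Sigma)$, so $F_0(\Sigma')\ge F_n(\Sigma)$. Lemma~\ref{lem:shift} completes the proof.
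\end{proof}

\subsubsection{Proof of Theorems~\ref{thm:noiseless} and~\ref{thm:noisy} (Lower Bounds)}\label{sec:pf23}
\begin{proof}
By Lemma~\ref{lem:amplify} and dominated convergence, we can choose a deterministic $\Lambda=\Lambda_n$ for which the conclusions of that lemma hold w.h.p. We do so for both values of $\tau$ and for both sample sizes $n$ and $n+1$.

A test point lies in the bulk with probability $1-o(1)$. Given the training sample and the label $y$ of a bulk test point,
\begin{equation}\label{eq:test}
y(\ip{\hat w}x+\hat b)\sim N\big(\hat m+y\hat b,\ \|\hat V\|^2+\|\hat w\|^2\big).
\end{equation}

\textbf{Case 1: $\psi(\theta^*)<0$ w.h.p.}
By Lemma~\ref{lem:amplify}(b), the mean in \eqref{eq:test} tends to $1$ and the variance tends to $0$. So $R_\tau\to0$ in probability.

\textbf{Case 2: $\psi(\theta^*)>0$ w.h.p.}
By Lemma~\ref{lem:amplify}(a), the mean in \eqref{eq:test} is at least $n-1$ w.h.p. Hence $R_\tau\le\frac12+o(1)$ w.h.p.

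For the lower bound we reverse the usual leave-one-out argument \citep{Vapnik1998}. Draw $n+1$ points and remove a support vector. The classifier trained on the other points has margin less than $1$ at the removed point. Otherwise it would also solve the full problem, and its expansion would omit that point, contradicting uniqueness of the expansion. By exchangeability, the classifier trained on $n$ points satisfies
\[
\PP\big(y_N(\ip{\hat w}x+\hat b)<1\big)\ge(1-o(1))\frac d{n+1}=\frac12-o(1),
\]
where the probability is over the sample and the test point. Since $\eta\to0$, we may replace $y_N$ by $y$. A normal density with mean at least $n-1$ is at most $1/(n-2)$ on $[-1,1]$, whatever its variance. Margins in $[-1,1]$ therefore have probability $o(1)$, and $\E R_\tau\ge\frac12-o(1)$. Together with the upper bound, this gives $R_\tau\to\frac12$ in probability. As $|\hat b|\le1$, deleting $\hat b$ after training changes the error by $o_P(1)$.

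\textbf{Conclusion.}
By \eqref{eq:sign}, the choice $\omega=1$ puts $\tau=0$ in Case 1 and $\tau=1$ in Case 2. The choice $\omega=-1$ does the reverse. This proves Theorem~\ref{thm:noisy}.

For Theorem~\ref{thm:noiseless}, it remains to center $z$. With probability $n^{-2}$, independently of everything else, replace $x^0-y\mu$ by the fixed vector that makes its overall mean zero. The result is still an instance of Model (M) with unit smoothing. The training sample changes with probability at most $1/n$, and the test error of any classifier changes by at most $n^{-2}$. Both limits are preserved.
\end{proof}

\subsection{Auxiliary Lemmas}\label{sec:aux}

\begin{lemma}[Shift of a squared norm]\label{lem:shift}
Let $Y$ be a Gaussian vector with any mean and with covariance $\Sigma'$, where $F_0(\Sigma')>0$. For every $a\ge0$,
\[
d_{TV}\big(\|Y\|^2,\|Y\|^2+a\big)\le\frac a{2F_0(\Sigma')}.
\]
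\end{lemma}

\begin{proof}
We use the standard integration by parts method for densities \citep[Section~2.1]{Nualart2006}. Work in an eigenbasis of $\Sigma'$. Put $\pi_j=\min\{\lambda_j(\Sigma'),\lambda_8(\Sigma')\}$ and $F^2=\sum_j\pi_j^2$. Then $F\ge F_0(\Sigma')$ and $\pi_j^2\le F^2/8$ for all $j$.

The vector $Y$ is a sum of two independent Gaussian vectors, one of them with covariance $\diag(\pi_j)$. After conditioning on the other, it suffices to treat
\[
U=\sum_j(m_j+\sqrt{\pi_j}\,\xi_j)^2
\]
with arbitrary $m_j$ and standard Gaussian $\xi$. Here $\nabla U=2v$, where $v_j=\pi_j\xi_j+\sqrt{\pi_j}\,m_j$. By concavity of the logarithm and $\pi_j^2\le F^2/8$, for $t\ge0$,
\[
\E e^{-t\|v\|^2}\le\prod_j(1+2t\pi_j^2)^{-1/2}\le(1+tF^2/4)^{-4}.
\]
Integrating against $dt$ and $t\,dt$ gives $\E\|v\|^{-2}\le4/(3F^2)$ and $\E\|v\|^{-4}\le8/(3F^4)$.

For $\epsilon>0$, let $H=v/(2\|v\|^2+2\epsilon)$. Its Jacobian is
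\[
\nabla H=\frac1{2(\|v\|^2+\epsilon)}\Big(I-\frac{2vv^\top}{\|v\|^2+\epsilon}\Big)\diag(\pi_j).
\]
So $\|H\|^2\le1/(4\|v\|^2)$ and $\|\nabla H\|_F^2\le F^2/(4\|v\|^4)$. The Gaussian divergence $\delta(H)=\ip\xi H-\operatorname{div}H$ satisfies \citep[Proposition~1.3.1]{Nualart2006}
\[
\E\,\delta(H)^2\le\E\|H\|^2+\E\|\nabla H\|_F^2\le\frac1{3F^2}+\frac2{3F^2}=\frac1{F^2}.
\]
Let $\phi$ be smooth, with bounded derivative and $|\phi|\le\frac12$. Integration by parts gives
\[
\Big|\E\,\phi'(U)\frac{\|v\|^2}{\|v\|^2+\epsilon}\Big|=\big|\E\,\phi(U)\delta(H)\big|\le\frac1{2F}.
\]
Let $\epsilon\to0$, apply the bound to the translates of $\phi$, and integrate over $[0,a]$. This gives $|\E\phi(U+a)-\E\phi(U)|\le a/(2F)$. The supremum over such $\phi$ is the total variation distance.
\end{proof}

\begin{lemma}[Inverse Gram matrix on a fixed subspace]\label{lem:wishart}
Let $G$ be the Gram matrix of $N$ independent standard Gaussian vectors in $\R^q$, where $N\to\infty$ and $N\ll q$. Let $\Pi$ be the orthogonal projection onto a deterministic subspace $\mathcal U\subset\R^N$ of dimension $j\le4$, and put $q'=q-N+j$. Uniformly over $r\in\mathcal U$,
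\[
\|\Pi(q'G^{-1}r-r)\|=O_P(q^{-1/2})\|r\|,\qquad\|q'G^{-1}r-r\|_\infty=O_P\Big(\sqrt{\frac{\log N}q}\Big)\|r\|.
\]
\end{lemma}

\begin{proof}
Let the columns of $U$ be an orthonormal basis of $\mathcal U$. Then $(U^\top G^{-1}U)^{-1}$ is a standard $j\times j$ Wishart matrix with $q'$ degrees of freedom \citep[Theorem~3.2.11]{Muirhead1982}. It therefore equals $q'(I+O_P(q^{-1/2}))$, which proves the first bound.

For a column $e$ of $U$, the vector $(I-\Pi)q'G^{-1}e$ has norm at most $\|q'G^{-1}-I\|=O_P(\sqrt{N/q})$. Its law is invariant under rotations of $\mathcal U^\perp$. A uniform unit vector in $\mathcal U^\perp$ has sup norm $O_P(\sqrt{\log N/N})$. So this vector has sup norm $O_P(\sqrt{\log N/q})$. Summing over the at most four columns and adding the first bound proves the second.
\end{proof}

\end{document}
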